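\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\PY}{\mathrm{PY}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
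\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Posterior contraction at the empirical rate]{Posterior contraction at the empirical rate: Wasserstein bounds for every population measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Non-parametric posterior contraction rates in Wasserstein distance are usually worst-case rates over a class of population measures, and they can be far too slow for the measure that generated the data. Passeggeri, Shenoy and Ye obtained the Fournier--Guillin rate on $\R^d$ for posteriors with a variance bound and a linear posterior mean. We replace this rate by the actual Wasserstein error of an i.i.d.\ sample from the population, on any Polish metric space, with no extra moments and no structure on the posterior mean. For $W_p$ with $p\le2$, their variance bound alone implies that the posterior risk exceeds the bias by at most this sampling error times the square root of a logarithm. Under an exponential form of the variance bound there is no logarithm, and every $p\ge1$ is allowed. The constants depend only on $p$, and the sampling error cannot be replaced by a quantity of smaller order for any population. We deduce the exact order of the risk of the Pitman--Yor posterior at every population with a finite $p$-th moment, and give bounds for species sampling priors, P\'olya trees and mixtures.

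\medskip
\noindent\textbf{Keywords:} Optimal transport, random measures, posterior contraction, empirical measures, Bayesian non-parametrics, generic chaining.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A posterior draw and the empirical measure are two random approximations of the same population $\pi$. This paper shows that, apart from its bias, the first is nearly as accurate as the second, whatever the geometry of $\pi$.

Our starting point is the posterior contraction theorem of Passeggeri, Shenoy and Ye \cite[Theorem 5.19]{PSY26}. Let $X_1,\dots,X_n$ be i.i.d.\ from $\pi$, with empirical measure $\hat\pi_n$, and let $\rho$ be a draw from the posterior. They assume that $\Var\,\rho(A)\le\E\rho(A)/\kappa_n$ for all Borel sets $A$, that the posterior mean is $\lambda_n\alpha_0+(1-\lambda_n)\hat\pi_n$, and that $\pi,\alpha_0\in\cP_q(\R^d)$ for some $q>2$. Their conclusion is
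\begin{equation}\label{eq:PSY}
\E W_2^2(\rho,\pi)\le C\big(\lambda_n+r(\kappa_n,d,q)\big),
\end{equation}
where $r$ is the rate of Fournier and Guillin \cite{FG15} and $C$ depends on $d$, $q$ and the $q$-th moments. This rate depends on the ambient dimension and is never faster than $\kappa_n^{-1/2}$. By contrast, $\E W_2^2(\hat\pi_n,\pi)$ can be of order $n^{-1}$. We describe our results in the order in which they appear.

\subsection{Sampling error}
Section \ref{sec:2} introduces the benchmark
\[
\eps_\kappa(\pi)=\big(\E W_p^p(\hat\pi_{\lceil\kappa\rceil},\pi)\big)^{1/p}.
\]
Our proofs never estimate this quantity. They compare other random measures with it directly, so any bound on the empirical measure of a particular population passes to the posterior.

\subsection{Wasserstein random variables}
Section \ref{sec:3} contains the main tool, Theorem \ref{thm:comparison}. If a random probability measure $\rho$ with mean $\pi$ satisfies $\Var\,\rho(A)\le\pi(A)/\kappa$, then for $p\le2$ its distance to $\pi$ is at most $C\sqrt{\log(2+\kappa)}\,\eps_\kappa(\pi)$ in $L^p$. If the integrals $\rho(f)$ satisfy a Bernstein inequality with effective sample size $\kappa$, the bound is $C_p\,\eps_\kappa(\pi)$ for every $p$. Neither statement assumes independence or a particular form for $\rho$.

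\subsection{Bayesian analysis}
The main result is Theorem \ref{thm:main}. Under the hypotheses of \eqref{eq:PSY}, with second moments in place of $q$-th moments and any Polish metric space in place of $\R^d$, it gives
\begin{equation}\label{eq:intro}
\frac{(1-\lambda_n)^2}{64}\,\eps_n(\pi)^2\le\E W_2^2(\rho,\pi)\le2\lambda_nW_2^2(\alpha_0,\pi)+C\log(2+\kappa_n)\,\eps_{\kappa_n}(\pi)^2
\end{equation}
with a universal constant $C$. Under the Bernstein condition the logarithm is absent, and the upper bound then implies \eqref{eq:PSY}. The linear form of the posterior mean is not needed for the upper bound: in general its place is taken by the exact bias $W_p(\E\rho,\pi)$.

\subsection{Applications}
The Pitman--Yor prior with positive discount lies outside \eqref{eq:PSY}, because its posterior mean depends on the ties in the sample and need not forget the prior. In Section \ref{sec:5} we determine its risk up to constants, for every population and every sample size. We also treat general species sampling priors, P\'olya trees, and mixtures with an arbitrary kernel.

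\subsection*{Related works and literature}
Wasserstein contraction rates in non-dominated models were obtained by Camerlenghi, Dolera, Favaro and Mainini \cite{CDFM22} from a partition at a single scale, and then in \cite{PSY26} from dyadic partitions. Menicucci, Beraha, Favaro and Lazzarini \cite{MBFL26} give dimension-dependent $W_1$ rates for the Dirichlet posterior. The variance condition, the mixture law and the separation of bias from fluctuation that we use are taken from \cite{PSY26}. For the empirical measure itself, rates in terms of covering numbers are in \cite{BLG14,WB19}, and sharp rates for regular populations are in \cite{AKT84,AST19,BL19,Led17}.

The closest result valid for every population is an identity of Xu \cite[Theorem 2]{Xu26}. If $(w_i)$ is uniform on the simplex, it shows that $\E W_p^p(\sum_iw_i\delta_{X_i},\pi)$ equals the mean cost between two independent empirical measures of size $n$. Hence the Bayesian bootstrap has risk between $\eps_n(\pi)$ and $2\eps_n(\pi)$, and an upper bound for the Dirichlet posterior follows by convexity. We do not claim that case as new. The identity is specific to Dirichlet weights, whereas our theorems cover whole classes defined by inequalities, and our proofs do not use it.

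Several ideas in the proofs are borrowed. We describe Kantorovich potentials by a pointwise gradient inequality in the manner of Haj\l asz \cite{Haj96}. Applying an inverse Laplacian to the noise to obtain a trial potential comes from \cite{CLPS14,AST19}. Here the Laplacian is that of an auxiliary network, whose conductances solve a design problem of the type studied in \cite{GBS08}. The Bernstein case relies on Talagrand's theorem on exponential processes \cite{Tal94}, and on the layer decomposition used for multiplier inequalities \cite[Chapter 10]{LT91}.

\subsection*{Organisation of the paper}
Section \ref{sec:2} collects elementary transport estimates. Section \ref{sec:3} states the comparison theorem, Section \ref{sec:4} derives the contraction rates, and Section \ref{sec:5} applies them to specific priors. Section \ref{sec:6} discusses what remains open. The longer proofs are in the appendices, which follow the order of the sections.

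\section{Optimal transport and sampling error}\label{sec:2}

In this section we fix notation and record two elementary lemmas. Throughout, $(\cX,\sd)$ is a complete separable metric space, $1\le p<\infty$, and $W_p$ is the Wasserstein distance on the set $\cP_p(\cX)$ of probability measures with finite $p$-th moment. We write $\mu(f)=\int f\,\dd\mu$ and $\|Y\|_p=(\E|Y|^p)^{1/p}$, and we write $|t|_2$, $|t|_\infty$ for norms of vectors. The letter $C$ denotes universal constants, and $c_p,C_p$ denote positive constants depending only on $p$.

\subsection{Convexity and cancellation}
The cost $W_p^p$ is jointly convex \cite[Theorem 4.8]{Vil09}. In particular, for a random measure $\rho$ and a $\sigma$-algebra $\mathcal G$,
\begin{equation}\label{eq:jensen}
W_p^p\big(\E[\rho\mid\mathcal G],\pi\big)\le\E\big[W_p^p(\rho,\pi)\mid\mathcal G\big].
\end{equation}
The next lemma is a partial converse. It is a metric analogue of the comparison between $W_2$ and a negative Sobolev norm in \cite{Pey18}.

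\begin{lemma}[Dilution and cancellation]\label{lem:cancel}
Let $\mu,\nu,\nu',\pi\in\cP_p(\cX)$.
\begin{enumerate}[label=(\alph*)]
\item If $0<t\le1$, then $W_p(\mu,\pi)\le(p/t)\,W_p\big(t\mu+(1-t)\pi,\pi\big)$.
\item If $\mu-\pi=t(\nu-\nu')$ with $t>0$, then $W_p(\mu,\pi)\le p(1+t)\big(W_p(\nu,\pi)+W_p(\nu',\pi)\big)$.
\end{enumerate}
\end{lemma}

\subsection{Sampling error}

\begin{definition}[Sampling error]
For $\pi\in\cP_p(\cX)$ and $\kappa>0$, let $\eps_\kappa(\pi)=\|W_p(\hat\pi_{\lceil\kappa\rceil},\pi)\|_p$, where $\hat\pi_k$ is the empirical measure of $k$ independent draws from $\pi$.
\end{definition}

\begin{lemma}[Stability of the sampling error]\label{lem:eps}
Let $\pi,\pi'\in\cP_p(\cX)$.
\begin{enumerate}[label=(\alph*)]
\item $\eps_\kappa(\pi)\le\eps_\kappa(\pi')+2W_p(\pi,\pi')$.
\item For integers $1\le k\le n$, we have $\eps_n(\pi)\le\eps_k(\pi)\le p(n/k)\,\eps_n(\pi)$. For real $0<\kappa'\le\kappa$, we have $\eps_{\kappa'}(\pi)\le2p(\kappa/\kappa')\,\eps_\kappa(\pi)$.
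\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix \ref{app:A}.

\section{Wasserstein random variables}\label{sec:3}

In this section we compare a general random measure with an i.i.d.\ sample. The \emph{intensity} of a random probability measure $\rho$ is its mean $m=\E\rho$.

\subsection{Concentrated and Bernstein laws}

\begin{definition}[Concentration conditions]\label{def:conc}
Let $\kappa>0$. A random probability measure $\rho$ with intensity $m$, or its law, is \emph{$\kappa$-concentrated} \cite[Definition 5.15]{PSY26} if
\[
\Var\,\rho(A)\le m(A)/\kappa\qquad\text{for all Borel sets }A.
\]
It is \emph{$\kappa$-Bernstein} if
\[
\E\,e^{\kappa\rho(f)}\le e^{\kappa\,m(f+f^2)}\qquad\text{for all Borel functions $f$ with }|f|\le\tfrac12 .
\]
\end{definition}

Both properties persist when $\kappa$ decreases, the second by Jensen's inequality. Expanding at $f=t\one_A$ as $t\to0$ shows that a $\kappa$-Bernstein law is $\kappa/2$-concentrated. The two examples of concentrated laws given in \cite{PSY26} are both Bernstein.

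\subsubsection*{Empirical measure}
Since $e^x\le1+x+x^2$ for $|x|\le1$, the measure $\hat\pi_n$ is $n$-Bernstein.

\subsubsection*{Dirichlet process}
Let $\rho\sim\DP(\kappa,m)$, and let $G$ be an independent gamma variable with shape $\kappa$ and scale $1$. Then $G\rho$ is a gamma process \cite{Fer73}. Jensen's inequality in $G$ gives
\[
\E e^{\kappa\rho(f)}\le\E e^{G\rho(f)}=e^{-\kappa\,m(\log(1-f))}.
\]
As $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$, the law $\DP(\kappa,m)$ is $\kappa$-Bernstein.

\medskip
For a Markov kernel $\Phi$ between Polish spaces, write $\rho\Phi=\int\Phi(x,\cdot)\rho(\dd x)$.

\begin{lemma}[Markov kernels]\label{lem:kernel}
If $\rho$ is $\kappa$-concentrated, respectively $\kappa$-Bernstein, then so is $\rho\Phi$. If $\Phi$ is a kernel from $\cX$ to itself, then
\[
\E W_p^p(\rho,\rho\Phi)\le\iint\sd(x,y)^p\,\Phi(x,\dd y)\,m(\dd x).
\]
\end{lemma}

The proof is in Appendix \ref{app:kernel}.

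\subsection{Comparison with i.i.d.\ sampling}

\begin{theorem}[Comparison with the empirical measure]\label{thm:comparison}
Let $\rho$ be a random probability measure with intensity $m\in\cP_p(\cX)$, and let $\pi\in\cP_p(\cX)$.
\begin{enumerate}[label=(\roman*)]
\item If $\rho$ is $\kappa$-concentrated and $1\le p\le2$, then
\[
0\le\|W_p(\rho,\pi)\|_p-W_p(m,\pi)\le C\sqrt{\log(2+\kappa)}\;\eps_\kappa(\pi).
\]
\item If $\rho$ is $\kappa$-Bernstein and $1\le p<\infty$, then
\[
0\le\|W_p(\rho,\pi)\|_p-W_p(m,\pi)\le C_p\,\eps_\kappa(\pi).
\]
\end{enumerate}
\end{theorem}

The proof, in Appendix \ref{app:B}, first reduces to the uniform measure on about $\kappa$ points. There $W_p$ is controlled by a seminorm, whose mean at a vector of random signs is at most of the order of the sampling error. For (i), we construct an electrical network whose energy bounds the transport cost. This energy is a positive combination of squared masses of sets, which is exactly what the variance condition controls. For (ii), we show that the seminorm is polynomially smaller on sparse random signs. Its mean at exponential variables then obeys the same bound as its mean at signs, and generic chaining completes the argument.

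\begin{remark}[Sharpness]\label{rem:sharp}
For integer $\kappa$, the choice $\rho=\hat\pi_\kappa$ shows that $\eps_\kappa(\pi)$ is needed in both parts, for every $\pi$. The restriction $p\le2$ in (i) is also needed. Let $\pi$ be uniform on $[0,1]$ and $X\sim\pi$. Independently of $X$, set $\rho=\delta_X$ with probability $1/\kappa$, and $\rho=\pi$ otherwise. This law is $\kappa$-concentrated, and $\|W_p(\rho,\pi)\|_p\asymp\kappa^{-1/p}$. On the other hand, $\eps_\kappa(\pi)\asymp\kappa^{-1/2}$ by \cite{BL19}.
\end{remark}

\section{Bayesian analysis}\label{sec:4}

In this section we apply Theorem \ref{thm:comparison} to a posterior. Let $X_1,\dots,X_n$ be i.i.d.\ from $\pi\in\cP_p(\cX)$, and let $\Pi_{\omega,n}$ be the posterior for the outcome $\omega$. As in \cite{PSY26}, all that is used is that $\omega\mapsto\Pi_{\omega,n}$ is a measurable family of laws on $\cP(\cX)$. The posterior intensity, the mixture law and the intensity of the mixture law are
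\[
\alpha_{\omega,n}=\int\rho\,\Pi_{\omega,n}(\dd\rho),\qquad\Q_n=\E_\omega\Pi_{\omega,n},\qquad\bar\alpha_n=\E_\omega\alpha_{\omega,n}.
\]
The pathwise and averaged posterior risks are
\[
\cR_{\omega,n}=\Big(\int W_p^p(\rho,\pi)\,\Pi_{\omega,n}(\dd\rho)\Big)^{1/p},\qquad\cR_n=\big(\E_\omega\cR_{\omega,n}^p\big)^{1/p}.
\]
For $p=2$, $\cR_n$ is the distance $d_{\mathrm{WoW}}(\Pi_n,\delta_\pi)$ of \cite{PSY26}. By Markov's inequality, the expected posterior mass outside the $W_p$ ball of radius $M\cR_n$ about $\pi$ is at most $M^{-p}$.

\subsection{Fluctuation conditions}

\begin{definition}[Fluctuation]
The posterior has \emph{$\kappa_n$-vanishing fluctuation} if $\Q_n$ is $\kappa_n$-concentrated, and \emph{$\kappa_n$-Bernstein fluctuation} if $\Q_n$ is $\kappa_n$-Bernstein.
\end{definition}

The first notion is \cite[Definition 5.17]{PSY26}, except that our bounds hold at each fixed $n$ and so do not require $\kappa_n\to\infty$. The second can be checked one stage at a time.

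\begin{proposition}[Two-stage criterion]\label{prop:two}
Suppose that $\Pi_{\omega,n}$ is $\kappa$-Bernstein for almost every $\omega$, and that the random measure $\omega\mapsto\alpha_{\omega,n}$ is $\kappa$-Bernstein. Then $\Q_n$ is $\kappa/3$-Bernstein.
\end{proposition}

The proof is in Appendix \ref{app:C}. If $\alpha_{\omega,n}=\lambda_n\alpha_0+(1-\lambda_n)\hat\pi_n$, the second hypothesis holds for every $\kappa\le n$. To see this, apply Lemma \ref{lem:kernel} to $\hat\pi_n$ with $\Phi(x,\cdot)=\lambda_n\alpha_0+(1-\lambda_n)\delta_x$.

\subsection{Non-parametric posterior contraction rates}

\begin{theorem}[Posterior contraction at the empirical rate]\label{thm:main}
Let $\pi,\bar\alpha_n\in\cP_p(\cX)$.
\begin{enumerate}[label=(\roman*)]
\item If the posterior has $\kappa_n$-vanishing fluctuation and $1\le p\le2$, then
\[
W_p(\bar\alpha_n,\pi)\le\cR_n\le W_p(\bar\alpha_n,\pi)+C\sqrt{\log(2+\kappa_n)}\;\eps_{\kappa_n}(\pi).
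\]
\item If it has $\kappa_n$-Bernstein fluctuation and $1\le p<\infty$, then
\[
W_p(\bar\alpha_n,\pi)\le\cR_n\le W_p(\bar\alpha_n,\pi)+C_p\,\eps_{\kappa_n}(\pi).
\]
\item If $\alpha_{\omega,n}=\lambda_n\alpha_0+(1-\lambda_n)\hat\pi_n$, with deterministic $\lambda_n\in[0,1]$ and $\alpha_0\in\cP_p(\cX)$, then
\[
W_p^p(\bar\alpha_n,\pi)\le\lambda_nW_p^p(\alpha_0,\pi)\qquad\text{and}\qquad\cR_n\ge\frac{1-\lambda_n}{4p}\,\eps_n(\pi).
\]
\end{enumerate}
\end{theorem}

The proof in Appendix \ref{app:C} applies Theorem \ref{thm:comparison} to the mixture law. Parts (i) and (iii) with $p=2$ give \eqref{eq:intro}.

Suppose that the intensity is linear, that $\lambda_n\le\frac12$, and that $\kappa_n\ge cn$ for a fixed $c>0$. Under Bernstein fluctuation, the theorem and Lemma \ref{lem:eps}(b) give
\[
\cR_n\asymp W_p(\bar\alpha_n,\pi)+\eps_n(\pi),
\]
with constants depending only on $p$ and $c$. Under vanishing fluctuation with $p\le2$, the same formula holds within a factor $\sqrt{\log(2+n)}$.

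\subsubsection*{Example: the uniform population}
Let $\pi$ be uniform on $[0,1]^d$, with $p=2$, $\kappa_n\asymp n$ and $\lambda_n=O(1/n)$. The known orders of $\eps_n(\pi)$ \cite{AKT84,AST19,BL19,Led17} give the following bounds on $\cR_n^2$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $d=1$ & $d=2$ & $d=3$ & $d=4$ & $d\ge5$\\
\midrule
Bound \eqref{eq:PSY} & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}\log n$ & $n^{-2/d}$\\
Part (i), same hypotheses & $n^{-1}\log n$ & $n^{-1}\log^2n$ & $n^{-2/3}\log n$ & $n^{-1/2}\log n$ & $n^{-2/d}\log n$\\
Part (ii), exact order & $n^{-1}$ & $n^{-1}\log n$ & $n^{-2/3}$ & $n^{-1/2}$ & $n^{-2/d}$\\
\bottomrule
\end{tabular}
\end{center}
The last two rows do not change if the cube is embedded isometrically in a space of higher, or infinite, dimension.

\begin{remark}
When the Fournier--Guillin rate is already sharp for $\pi$, as in the last column, part (i) loses a logarithm against \eqref{eq:PSY} and one should keep the smaller bound. Part (ii) never loses more than a constant. Apart from degenerate cases, the Dirichlet process is the only prior whose posterior mean has the linear form for all samples \cite{Reg78,Lo91}. It falls under part (ii) by Proposition \ref{prop:two}.
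\end{remark}

\section{Applications}\label{sec:5}

In this section we consider four families of priors, using the standard version of the posterior in each case.

\subsection{Pitman--Yor priors}
Let the prior be $\PY(\sigma,a,\alpha_0)$, with discount $0\le\sigma<1$, strength $a>0$ and base measure $\alpha_0\in\cP_p(\cX)$. We take $\alpha_0$ non-atomic when $\sigma>0$. Let $X_1^*,\dots,X_{K_n}^*$ be the distinct observations, with multiplicities $n_j$. By \cite[Corollary 20]{Pit96}, a posterior draw is
\begin{equation}\label{eq:PYpost}
\rho=w_0\rho_0+\sum_{j=1}^{K_n}w_j\delta_{X_j^*},\qquad w\sim\mathrm{Dirichlet}(a+\sigma K_n,n_1-\sigma,\dots,n_{K_n}-\sigma),
\end{equation}
where $\rho_0\sim\PY(\sigma,a+\sigma K_n,\alpha_0)$ is independent of $w$. Let $\pi_c$ be the non-atomic part of $\pi$, and put
\[
\tau_n=\E\sum_j\delta_{X_j^*}=n\pi_c+\sum_x\big(1-(1-\pi\{x\})^n\big)\delta_x,\qquad k_n=\tau_n(\cX)=\E K_n.
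\]
Then $\tau_n\le n\pi$, and
\begin{equation}\label{eq:PYmean}
\bar\alpha_n=\frac{(a+\sigma k_n)\alpha_0+n\pi-\sigma\tau_n}{a+n}.
\end{equation}

\begin{theorem}[Exact order of the Pitman--Yor risk]\label{thm:PY}
For every $n\ge1$ and $\pi\in\cP_p(\cX)$,
\[
\max\big\{W_p(\bar\alpha_n,\pi),\;c_p(1-\sigma)\,\eps_{a+n}(\pi)\big\}\le\cR_n\le W_p(\bar\alpha_n,\pi)+\frac{C_p}{1-\sigma}\,\eps_{a+n}(\pi).
\]
Moreover, for every data set, whether or not it was drawn from $\pi$,
\[
\max\big\{W_p(\alpha_{\omega,n},\pi),\;c_p(1-\sigma)\,\eps_{a+n}(\pi)\big\}\le\cR_{\omega,n}\le W_p(\alpha_{\omega,n},\pi)+C_p\,\eps_{a+n}(\pi).
\]
\end{theorem}

The proof is in Appendix \ref{app:PY}. For non-atomic $\pi$, the theorem shows that $\cR_n$ converges to $W_p(\sigma\alpha_0+(1-\sigma)\pi,\pi)$, in agreement with the inconsistency found in \cite{Jam08}.

\subsubsection*{Example: a prior guess with mass outside the support}
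Suppose that $\pi$ has bounded support $S$ and that $\alpha_0(S)<1$. The measures $\bar\alpha_n$ and $\pi$ have the common part $(n\pi-\sigma\tau_n)/(a+n)$. The rest of $\bar\alpha_n$ is $\lambda\alpha_0$, where $\lambda=(a+\sigma k_n)/(a+n)$. Hence
\[
\lambda\int\sd(x,S)^p\,\alpha_0(\dd x)\le W_p^p(\bar\alpha_n,\pi)\le\lambda\int\sup_{y\in S}\sd(x,y)^p\,\alpha_0(\dd x).
\]
It follows that, with constants independent of $n$,
\[
\cR_n^p\asymp\E W_p^p(\hat\pi_n,\pi)+\frac{a+\sigma\,\E K_n}{n}.
\]
A bias of order $\sigma K_n/n$ also appears in the Bernstein--von Mises theorem of \cite{FvdV22}.

\subsection{Species sampling priors}
Consider a species sampling prior with non-atomic base measure $\alpha_0\in\cP_p(\cX)$, under which $n$ distinct observations have positive probability. Let $\pi$ be non-atomic. The data are then distinct, and a posterior draw has the form $\rho=\sum_{i\le n}w_i\delta_{X_i}+\rho'$. Here $(w,\rho')$ is independent of the data and $\E\rho'=\lambda_n\alpha_0$, where $\lambda_n$ is the predictive probability of a new value \cite{Pit96}.

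\begin{corollary}[Species sampling rates]
For $1\le p\le2$ and $\kappa_n=1/\E\sum_{i\le n}w_i^2$,
\[
\cR_n\le\Big(\lambda_n\iint\sd(x,y)^p\,\alpha_0(\dd x)\pi(\dd y)\Big)^{1/p}+C\sqrt{\log(2+\kappa_n)}\;\eps_{\kappa_n}(\pi).
\]
\end{corollary}

Indeed, replacing $\rho'$ by $\rho'(\cX)\pi$ costs at most the first term, by the product coupling. Given $w$, the new measure has mean $\pi$, and its mass on a set $A$ has variance at most $\pi(A)\sum_iw_i^2$. It is therefore $\kappa_n$-concentrated, and Theorem \ref{thm:comparison}(i) applies.

\subsection{P\'olya trees}
Let $(B_e)$ be nested binary partitions of $\cX$, indexed by finite binary words, which generate the Borel $\sigma$-algebra. A P\'olya tree prior is the law of a random probability measure for which the ratios $\rho(B_{e0})/\rho(B_e)$ are independent $\mathrm{Beta}(a_{e0},a_{e1})$ variables. The posterior is again a P\'olya tree, with parameters $b_e=a_e+n\hat\pi_n(B_e)$ \cite{Lav92}. Its intensity is in general not linear in $\hat\pi_n$.

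\begin{proposition}[P\'olya tree posteriors]\label{prop:PT}
Suppose that $a_{e0}+a_{e1}\ge a_e$ for every non-empty word $e$. Then the posterior is $n$-Bernstein for every data set. Consequently, if $\alpha_{\omega,n},\pi\in\cP_p(\cX)$,
\[
0\le\cR_{\omega,n}-W_p(\alpha_{\omega,n},\pi)\le C_p\,\eps_n(\pi).
\]
\end{proposition}

The hypothesis holds whenever $a_e$ is a non-decreasing function of the length of $e$. The proof is in Appendix \ref{app:PT}.

\subsection{Mixture models}
In the setting of \cite[Section 5.4]{PSY26}, the outcome $\omega$ includes latent variables in a space $\Theta$, with empirical measure $\nu_n$. The posterior $\Pi_{\omega,n}$ is the law of $\rho\Phi$, where $\Phi$ is a kernel from $\Theta$ to $\cX$. Given $\omega$, the mixing measure $\rho$ has intensity $\lambda_n\alpha_0+(1-\lambda_n)\nu_n$.

\begin{corollary}[Rates for mixtures]
If $\rho$ is $\kappa_n$-concentrated given $\omega$, almost surely, and $1\le p\le2$, then
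\[
\cR_n\le\Big(\lambda_nW_p^p(\alpha_0\Phi,\pi)+\E W_p^p(\nu_n\Phi,\pi)\Big)^{1/p}+C\sqrt{\log(2+\kappa_n)}\;\eps_{\kappa_n}(\pi).
\]
If $\rho$ is $\kappa_n$-Bernstein given $\omega$, the last term can be replaced by $C_p\,\eps_{\kappa_n}(\pi)$, for every $p\ge1$.
\end{corollary}

To prove this, we may assume that the right-hand side is finite. Apply Lemma \ref{lem:kernel} and Theorem \ref{thm:comparison} for each $\omega$, bound the bias by convexity, and take $L^p$ norms. In contrast to \cite[Theorem 5.24]{PSY26}, the kernel need not be Lipschitz and the latent variables need no moments. As in that theorem, the term $\E W_p^p(\nu_n\Phi,\pi)$ is left to be estimated in each model.

\section{Discussion}\label{sec:6}

Under the fluctuation conditions above, finding a Wasserstein contraction rate reduces to two separate problems. One is the bias of the averaged posterior mean, and the other is the sampling error of the population, which does not involve the prior.

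We do not claim that the factor $\sqrt{\log(2+\kappa)}$ in Theorem \ref{thm:comparison}(i) is optimal. It enters only through a union bound at the end of the proof, and we leave the best factor undetermined. We have also not optimised the dependence of the constants on $p$ or $\sigma$.

\appendix

\section{Optimal transport and sampling error (Section \ref{sec:2})}\label{app:A}

\subsection{Proof of Lemma \ref{lem:cancel} (Dilution and cancellation)}
\begin{proof}
(a) Put $\mu_t=t\mu+(1-t)\pi$. By convexity,
\[
W_p(\mu,\mu_t)\le(1-t)^{1/p}W_p(\mu,\pi)\le(1-t/p)W_p(\mu,\pi).
\]
Insert this in $W_p(\mu,\pi)\le W_p(\mu,\mu_t)+W_p(\mu_t,\pi)$ and rearrange.

(b) Let $\chi=(\mu+t\nu')/(1+t)=(\pi+t\nu)/(1+t)$. Joint convexity, applied to each of these two expressions, gives
\[
W_p\Big(\frac{\mu+t\pi}{1+t},\chi\Big)\le W_p(\pi,\nu'),\qquad W_p(\chi,\pi)\le W_p(\nu,\pi).
\]
Now use the triangle inequality, and apply (a) with $1/(1+t)$ in place of $t$.
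\end{proof}

\subsection{Proof of Lemma \ref{lem:eps} (Stability of the sampling error)}
\begin{proof}
(a) Draw $k=\lceil\kappa\rceil$ independent pairs from an optimal coupling of $\pi$ and $\pi'$. Then $\|W_p(\hat\pi_k,\hat\pi'_k)\|_p\le W_p(\pi,\pi')$, and the triangle inequality gives the claim.

(b) The measure $\hat\pi_n$ is the average of the empirical measures of its subsamples of size $k$, so $\eps_n\le\eps_k$ by convexity. Also,
\[
\E[\hat\pi_n\mid X_1,\dots,X_k]=\tfrac kn\hat\pi_k+\big(1-\tfrac kn\big)\pi .
\]
Lemma \ref{lem:cancel}(a) and \eqref{eq:jensen} therefore give $\eps_k\le p(n/k)\eps_n$. For real parameters, use $\lceil\kappa\rceil/\lceil\kappa'\rceil\le\lceil\kappa/\kappa'\rceil\le2\kappa/\kappa'$.
\end{proof}

\section{Wasserstein random variables (Section \ref{sec:3})}\label{app:B}

\subsection{Proof of Lemma \ref{lem:kernel} (Markov kernels)}\label{app:kernel}
\begin{proof}
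Let $\phi=\Phi(\cdot,A)$, so that $(\rho\Phi)(A)=\int_0^1\rho(\phi>t)\,\dd t$. If $\rho$ is $\kappa$-concentrated, the inequalities of Minkowski and Jensen give
\[
\sqrt{\Var\,(\rho\Phi)(A)}\le\int_0^1\sqrt{m(\phi>t)/\kappa}\,\dd t\le\sqrt{(m\Phi)(A)/\kappa}.
\]
If $\rho$ is $\kappa$-Bernstein, apply the definition to $\Phi f$ and use $(\Phi f)^2\le\Phi(f^2)$. Finally, $\rho(\dd x)\Phi(x,\dd y)$ couples $\rho$ with $\rho\Phi$, and its cost is linear in $\rho$.
\end{proof}

\subsection{Reduction of Theorem \ref{thm:comparison} to a finite space}\label{app:reduce}
The lower bounds follow from \eqref{eq:jensen}. For the upper bounds, let $\Phi$ be the kernel of an optimal coupling from $m$ to $\pi$. By Lemma \ref{lem:kernel}, $\rho\Phi$ satisfies the same hypothesis as $\rho$, has intensity $\pi$, and obeys $\|W_p(\rho,\rho\Phi)\|_p\le W_p(m,\pi)$. We may therefore assume that $m=\pi$. If $\kappa\le1$, the product coupling gives $\|W_p(\rho,\pi)\|_p\le\eps_1(\pi)=\eps_\kappa(\pi)$. So assume that $\kappa>1$.

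Let $N\ge2$ be the power of two with $\kappa\le N<2\kappa$. Since some sample does at least as well as the average, there are points $y_1,\dots,y_N$ with
\[
W_p\Big(\frac1N\sum_j\delta_{y_j},\pi\Big)\le\eps_N(\pi)\le\eps_\kappa(\pi).
\]
Equip $[N]=\{1,\dots,N\}$ with the pseudometric $d_{ij}=\sd(y_i,y_j)$ and the uniform measure $u$. Wasserstein distances on $[N]$ equal those between the image measures on $\cX$, so the lemmas of Section \ref{sec:2} apply on $[N]$.

An optimal coupling of $\pi$ with $\frac1N\sum_j\delta_{y_j}$ gives a kernel $\Psi$ from $\cX$ to $[N]$ with $\pi\Psi=u$, if the mass sent to a repeated point is split equally among its labels. Put $\nu=\rho\Psi$. By Lemma \ref{lem:kernel}, $\nu$ has intensity $u$ and satisfies the same hypothesis as $\rho$, and
\[
\|W_p(\rho,\pi)\|_p\le2\eps_\kappa(\pi)+\|W_p(\nu,u)\|_p .
\]
Set
\[
s=\eps_N(u),\qquad z_j=N\nu\{j\}-1\quad(j\in[N]).
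\]
Lemma \ref{lem:eps}(a) gives $s\le3\eps_\kappa(\pi)$. It remains to prove that
\begin{equation}\label{eq:goal}
\|W_p(\nu,u)\|_p\le C\sqrt{\log N}\,s\quad\text{in case (i)},\qquad\|W_p(\nu,u)\|_p\le C_p\,s\quad\text{in case (ii)}.
\end{equation}
If $s=0$, all the $y_j$ coincide and there is nothing to prove. We assume that $s>0$.

\subsection{A dual seminorm}
Let $p'$ be the conjugate exponent of $p$. Let $\cF$ be the set of $f\in\R^N$ with $u(f)=0$ for which there is $h\in[0,\infty)^N$ satisfying
\[
\|h\|_{L^{p'}(u)}\le1,\qquad|f_i-f_j|\le s^{1-p}d_{ij}^p+d_{ij}(h_i+h_j)\quad\text{for all }i,j.
\]
This set is compact and symmetric. Hence
\[
\|x\|_*=\frac1N\sup_{f\in\cF}\langle x,f\rangle
\]
is a seminorm on $\R^N$, and it vanishes on constant vectors. Put $A_p=p2^{p-1}$, and use the convention $0^0=1$.

\begin{lemma}[Regularity of potentials]\label{lem:pot}
Let $W=W_p(\nu,u)$. There are $f\in\R^N$ and $g\in[0,\infty)^N$, depending measurably on $\nu$, such that $u(f)=0$ and
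\[
\frac1N\langle z,f\rangle\ge W^p,\qquad u(g^p)\le W^p,\qquad|f_i-f_j|\le A_p\big(d_{ij}^p+d_{ij}(g_i^{p-1}+g_j^{p-1})\big).
\]
In particular, $W\le s+A_p\|z\|_*$.
\end{lemma}

\begin{proof}
Let $\gamma$ be an optimal plan from $u$ to $\nu$. Linear programming duality gives $\varphi,\psi\in\R^N$ with $\varphi_i+\psi_k\le d_{ik}^p$ for all $i,k$, with equality when $\gamma_{ik}>0$. Taking $i=k$ shows that $\psi\le-\varphi$. Hence
\[
W^p=u(\varphi)+\nu(\psi)\le u(\varphi)-\nu(\varphi),
\]
and $f=u(\varphi)-\varphi$ satisfies the first inequality.

For each $i$, let $k(i)$ minimise $d_{ik}$ among the indices $k$ with $\gamma_{ik}>0$, and put $g_i=d_{ik(i)}$. Then $u(g^p)\le W^p$, and
\[
\varphi_j-\varphi_i\le d_{jk(i)}^p-g_i^p\le(g_i+d_{ij})^p-g_i^p\le A_p\,d_{ij}\big(g_i^{p-1}+d_{ij}^{p-1}\big).
\]
Exchanging $i$ and $j$ gives the third inequality. The admissible pairs $(f,g)$ form a non-empty compact set with closed graph in $\nu$, so a Borel selection exists.

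If $W\ge s$, then $f/(A_pW^{p-1})$ belongs to $\cF$, with $h=(g/W)^{p-1}$. In this case $W\le A_p\|z\|_*$, which proves the last assertion.
\end{proof}

\subsection{Signs, sparse signs and exponential variables}
Let $\eta\in\{-1,1\}^N$ be a vector of independent fair signs. Let $\xi\in\R^N$ have independent coordinates with density $\frac12e^{-|x|}$.

\begin{lemma}[Multiplier estimates]\label{lem:mult}
Let $S$ be a uniformly random subset of $[N]$ of size $k$, independent of $\eta$. Then
\[
\text{(a)}\ \ \E\|\eta\|_*\le C_p\,s,\qquad\text{(b)}\ \ \E\|\eta\one_S\|_*\le C_p\,(k/N)^{1/(4p)}s,\qquad\text{(c)}\ \ \E\|\xi\|_*\le C_p\,s.
\]
\end{lemma}

\begin{proof}
We use two preliminary facts. First, let $\gamma$ be a non-negative measure on $[N]^2$ whose two marginals are at most $u$, and let $c(\gamma)=\sum\gamma_{ij}d_{ij}^p$. For $f\in\cF$, H\"older's inequality gives $\sum\gamma_{ij}|f_i-f_j|\le s^{1-p}c(\gamma)+2c(\gamma)^{1/p}$. Thus, for a random such $\gamma$,
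\begin{equation}\label{eq:plan}
\E c(\gamma)\le(bs)^p\quad\Longrightarrow\quad\E\sup_{f\in\cF}\sum_{i,j}\gamma_{ij}|f_i-f_j|\le(b^p+2b)s.
\end{equation}
Second, let $T$ be a uniformly random subset of $[N]$ of size $l\ge1$, and let $u_T$ be the uniform measure on $T$. Then
\begin{equation}\label{eq:subsample}
\|W_p(u_T,u)\|_p\le\eps_l(u)\le p(N/l)s.
\end{equation}
The first inequality is Hoeffding's comparison \cite{Hoe63}. To see it, draw $l$ points from $u$ with replacement, and complete the set of their values uniformly at random to a set $T$ of size $l$. By symmetry $T$ is uniform and $\E[\hat u_l\mid T]=u_T$, so \eqref{eq:jensen} applies. The second inequality is Lemma \ref{lem:eps}(b).

(a) Let $T$ be the larger of the two sets on which $\eta$ is constant, taking the positive one in a tie. Given its size $l\ge N/2$, the set $T$ is uniform. Since constant vectors have seminorm zero,
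\[
\|\eta\|_*=2\|\one_T\|_*=2\sup_{f\in\cF}\frac lN\big(u_T(f)-u(f)\big).
\]
Apply \eqref{eq:plan} to $l/N$ times an optimal plan between $u_T$ and $u$. By \eqref{eq:subsample} we may take $b=2p$. This proves (a), with the constant $2((2p)^p+4p)$.

(b) We may assume that $\delta=k/N>0$. Let $L$ be the largest power of two with $L\le\delta^{-1/(2p)}$. Then $L$ divides $N$, and $N/L\ge k$. Enlarge $S$ uniformly at random, independently of $\eta$, to a set $T$ of size $N/L$. The set $T$ is uniform, and given $T$ the set $S$ is a uniform $k$-subset of $T$.

Apply Birkhoff's theorem to $L$ copies of each point of $T$. It gives a partition $(B_i)_{i\in T}$ of $[N]$ into sets of size $L$, which we choose as a function of $T$ alone, such that
\[
W_p^p(u_T,u)=\frac1N\sum_{i\in T}\sum_{j\in B_i}d_{ij}^p .
\]
With $(e_i)$ the standard basis, write $\eta\one_S=x+x'$, where
\[
x=\sum_{i\in S}\eta_i\Big(e_i-\frac1L\one_{B_i}\Big),\qquad x'=\frac1L\sum_{i\in S}\eta_i\one_{B_i}.
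\]

To bound $x$, let $\gamma$ put mass $1/(NL)$ on each pair $(i,j)$ with $i\in S$ and $j\in B_i$. Its marginals are at most $u$, and $\|x\|_*\le\sup_{f\in\cF}\sum\gamma_{ij}|f_i-f_j|$. Each point of $T$ lies in $S$ with conditional probability $\delta L$, so
\[
\E[c(\gamma)\mid T]=\delta\,W_p^p(u_T,u).
\]
By \eqref{eq:subsample}, we can apply \eqref{eq:plan} with $b=pL\delta^{1/p}\le p\,\delta^{1/(2p)}$. Hence $\E\|x\|_*\le C_p\,\delta^{1/(2p)}s$.

To bound $x'$, fix $S$ and $T$, and let $\eta'$ be a new vector of fair signs. For $i\in S$, let $\theta_i$ be the sign of $\sum_{j\in B_i}\eta_j'$, decided by an independent fair coin when the sum is zero. The $\theta_i$ are independent fair signs. By symmetry,
\[
\E[\eta'\mid\theta]=\frac\beta L\sum_{i\in S}\theta_i\one_{B_i},\qquad\beta=\E|\eta_1'+\dots+\eta_L'|.
\]
The sum of $L$ signs has second moment $L$ and fourth moment at most $3L^2$, so H\"older's inequality gives $\beta\ge\sqrt{L/3}$. By Jensen's inequality, part (a) and $L\ge\frac12\delta^{-1/(2p)}$,
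\[
\E\|x'\|_*\le\beta^{-1}\E\|\eta'\|_*\le C_p\,\delta^{1/(4p)}s.
\]
Adding the two bounds proves (b).

(c) Write $\xi_j=\eta_j|\xi_j|$ and $S_t=\{j:|\xi_j|>t\}$, so that $\xi=\int_0^\infty\eta\one_{S_t}\,\dd t$. The set $S_t$ is independent of $\eta$ and is uniform given its size, and $\E|S_t|=Ne^{-t}$. By (b) and concavity,
\[
\E\|\xi\|_*\le C_p\,s\int_0^\infty e^{-t/(4p)}\,\dd t=4pC_p\,s.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:comparison}(i) (Concentrated laws)}
For $x\in\R^N$ and $A\subset[N]$, write $x(A)=\sum_{j\in A}x_j$. Since $\nu$ is $\kappa$-concentrated and $N<2\kappa$, we have $\E z(A)^2\le2|A|$. As $z([N])=0$, the same bound holds with $N-|A|$ in place of $|A|$. Therefore
\begin{equation}\label{eq:cuts}
\E\,z(A)^2\le4\,\frac{|A|(N-|A|)}N\qquad\text{for all }A\subset[N].
\end{equation}
The next lemma turns the random potential of Lemma \ref{lem:pot} into a deterministic matrix.

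\begin{lemma}[An electrical network]\label{lem:network}
Let $z$ be a random vector with $z([N])=0$ that satisfies \eqref{eq:cuts}. Let $f$ be any square-integrable random vector in $\R^N$ on the same probability space. Then there is a deterministic symmetric matrix $V$ with $V\one=0$ such that
\[
|V(e_i-e_j)|_2\le\|f_i-f_j\|_2\quad\text{for all }i,j,\qquad\E\langle z,f\rangle\le2\tr V.
\]
\end{lemma}

\begin{proof}
Let $v_{ij}=e_i-e_j$. For conductances $w_{ij}\ge0$, $i<j$, whose support is a connected graph on $[N]$, define the Laplacian $\Lambda_w=\sum_{i<j}w_{ij}v_{ij}v_{ij}^{\mathsf T}$. Let $\Lambda_w^+$ be its inverse on $\one^\perp$, extended by zero on constant vectors.

Give a forest the weight equal to the product of its conductances. Kirchhoff's formula, a case of the matrix tree theorem \cite{Cha82}, expresses the effective resistance $\langle v_{ij},\Lambda_w^+v_{ij}\rangle$ as a ratio. The numerator is the total weight of the two-component spanning forests that separate $i$ from $j$, and the denominator is the total weight of the spanning trees. Grouping the forests by their components, we obtain numbers $c_A\ge0$ such that
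\begin{equation}\label{eq:forest}
\langle x,\Lambda_w^+x\rangle=\sum_{A\subset[N]}c_A\,x(A)^2
\end{equation}
whenever $x=v_{ij}$. Any quadratic form $q$ on $\one^\perp$ satisfies $q(x)=-\frac12\sum_{i,j}x_ix_jq(v_{ij})$, so \eqref{eq:forest} holds on all of $\one^\perp$. Taking traces on $\one^\perp$ gives $\tr\Lambda_w^+=\sum_Ac_A|A|(N-|A|)/N$. Together with \eqref{eq:cuts}, this yields
\begin{equation}\label{eq:energy}
\E\langle z,\Lambda_w^+z\rangle\le4\tr\Lambda_w^+ .
\end{equation}

Fix $\delta>0$ and put $\ell_{ij}=\|f_i-f_j\|_2+\delta$. Choose $w$ to minimise
\[
J(w)=\tr\Lambda_w^++\sum_{i<j}w_{ij}\ell_{ij}^2 .
\]
A minimiser exists, because on a sublevel set of $J$ the conductances are bounded and the spectral gap is bounded below. Minimality along the ray $t\mapsto tw$ shows that the two terms of $J(w)$ are equal. The right derivative of $J$ in $w_{ij}$ is $\ell_{ij}^2-|\Lambda_w^+v_{ij}|_2^2$, and it must be non-negative. Hence $|\Lambda_w^+v_{ij}|_2\le\ell_{ij}$. Finally, the Cauchy--Schwarz inequality and \eqref{eq:energy} give
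\[
\E\langle z,f\rangle\le\big(\E\langle z,\Lambda_w^+z\rangle\big)^{1/2}\big(\E\langle f,\Lambda_wf\rangle\big)^{1/2}\le2\big(\tr\Lambda_w^+\big)^{1/2}\Big(\sum_{i<j}w_{ij}\ell_{ij}^2\Big)^{1/2}=2\tr\Lambda_w^+ .
\]
The matrices $\Lambda_w^+$ remain bounded as $\delta\to0$, since the vectors $v_{ij}$ span $\one^\perp$. Take $V$ to be a limit point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comparison}(i)]
Let $D=\|W_p(\nu,u)\|_p$. In proving \eqref{eq:goal} we may assume that $D\ge s$. Take $f,g$ from Lemma \ref{lem:pot} and $V$ from Lemma \ref{lem:network}. Then
\begin{equation}\label{eq:trace}
D^p\le\frac1N\E\langle z,f\rangle\le\frac2N\tr V=\frac2N\E\langle\eta,V\eta\rangle .
\end{equation}
Put $h_i=D^{1-p}\|g_i^{p-1}\|_2$. If $p=1$, then $h=\one$. If $1<p\le2$, then $p'\ge2$, so $h_i^{p'}\le D^{-p}\,\E g_i^p$. In both cases $\|h\|_{L^{p'}(u)}\le1$. By the two lemmas and $D\ge s$,
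\[
|Vv_{ij}|_2\le\|f_i-f_j\|_2\le A_pD^{p-1}\big(s^{1-p}d_{ij}^p+d_{ij}(h_i+h_j)\big).
\]

Let $M=\max_{i<j}|\langle\eta,Vv_{ij}\rangle|/|Vv_{ij}|_2$, with $0/0=0$. The vector $V\eta$ has $u$-mean zero, and $(V\eta)_i-(V\eta)_j=\langle\eta,Vv_{ij}\rangle$. Hence $V\eta\in MA_pD^{p-1}\cF$, and \eqref{eq:trace} gives
\[
D\le2A_p\,\E\big[M\|\eta\|_*\big]\le2A_p\|M\|_2\big(\E\|\eta\|_*^2\big)^{1/2}.
\]
Hoeffding's inequality and a union bound give $\PP(M>t)\le N^2e^{-t^2/2}$, so $\|M\|_2\le C\sqrt{\log N}$. The Khintchine--Kahane inequality \cite[Theorem 4.7]{LT91} states that $(\E\|\eta\|_*^2)^{1/2}\le C\,\E\|\eta\|_*$. The constant in Lemma \ref{lem:mult}(a) is bounded for $p\le2$. We conclude that $D\le C\sqrt{\log N}\,s$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:comparison}(ii) (Bernstein laws)}
We quote two results on generic chaining. For a finite set $T\subset\R^N$, let
\[
\Gamma(T)=\gamma_2(T,|\cdot|_2)+\gamma_1(T,|\cdot|_\infty).
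\]
Here $\gamma_\beta$ is the infimum of $\sup_{t\in T}\sum_{k\ge0}2^{k/\beta}\,\mathrm{dist}(t,T_k)$ over subsets $T_k\subset T$ with $|T_0|=1$ and $|T_k|\le2^{2^k}$.

\begin{theorem}[\cite{Tal94}]\label{thm:tal}
For every finite $T\subset\R^N$, we have $\Gamma(T)\le C\,\E\sup_{t\in T}\langle t,\xi\rangle$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 3.5]{Dir15}}]\label{thm:dirksen}
Let $Y$ be a random vector in $\R^N$ such that
\[
\PP\big(|\langle t,Y\rangle|\ge\sqrt v\,|t|_2+v|t|_\infty\big)\le2e^{-v}\qquad\text{for all }t\ne0,\ v\ge0.
\]
Then, for every finite $T\subset\R^N$ containing $0$ and every $p\ge1$,
\[
\Big\|\sup_{t\in T}|\langle t,Y\rangle|\Big\|_p\le C\,\Gamma(T)+2\sup_{t\in T}\|\langle t,Y\rangle\|_p .
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:comparison}(ii)]
Let $|t|_\infty\le1$. The function $j\mapsto Nt_j/(4\kappa)$ is bounded by $\frac12$, so the Bernstein property of $\nu$ gives
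\[
\E e^{\langle t,z\rangle/4}\le e^{N|t|_2^2/(16\kappa)}\le e^{|t|_2^2}.
\]
For general $t\ne0$, apply this to $\pm\lambda t$ with $\lambda=\min\{\sqrt v/|t|_2,\,1/|t|_\infty\}$. By Markov's inequality, $Y=z/8$ satisfies the hypothesis of Theorem \ref{thm:dirksen}. Integrating the tail bound, and comparing the second and fourth moments of $\langle t,\xi\rangle$, we also obtain
\[
\|\langle t,Y\rangle\|_p\le Cp\,|t|_2\le Cp\,\E|\langle t,\xi\rangle| .
\]
Apply Theorems \ref{thm:tal} and \ref{thm:dirksen} to an increasing sequence of finite symmetric subsets of $N^{-1}\cF$ that contain $0$ and have dense union. Monotone convergence gives
\[
\big(\E\|z\|_*^p\big)^{1/p}\le Cp\,\E\|\xi\|_* .
\]
By Lemma \ref{lem:mult}(c), the right-hand side is at most $C_p\,s$. Lemma \ref{lem:pot} now gives \eqref{eq:goal}.
\end{proof}

\section{Bayesian analysis (Section \ref{sec:4})}\label{app:C}

\subsection{Proof of Proposition \ref{prop:two} (Two-stage criterion)}
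\begin{proof}
Let $|f|\le\frac12$ and $g=f/3$. Then $|g+g^2|\le\frac12$ and $(g+g^2)^2\le2g^2$. Using the two hypotheses in turn,
\[
\int e^{\kappa\rho(g)}\,\Q_n(\dd\rho)\le\E_\omega\,e^{\kappa\,\alpha_{\omega,n}(g+g^2)}\le e^{\kappa\,\bar\alpha_n(g+3g^2)}=e^{(\kappa/3)\,\bar\alpha_n(f+f^2)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (Posterior contraction at the empirical rate)}
\begin{proof}
By Tonelli's theorem, $\cR_n=\|W_p(\rho,\pi)\|_p$ for $\rho\sim\Q_n$, and this random measure has intensity $\bar\alpha_n$. Parts (i) and (ii) therefore follow from Theorem \ref{thm:comparison}.

In part (iii) we have $\bar\alpha_n=\lambda_n\alpha_0+(1-\lambda_n)\pi$, and the bound on the bias follows from convexity. For the lower bound we may assume that $\lambda_n<1$. Then
\[
\hat\pi_n-\pi=\frac{\alpha_{\omega,n}-\bar\alpha_n}{1-\lambda_n}.
\]
Lemma \ref{lem:cancel}(b) and \eqref{eq:jensen} give
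\[
\eps_n(\pi)\le\frac{2p}{1-\lambda_n}\big(\|W_p(\alpha_{\omega,n},\pi)\|_p+W_p(\bar\alpha_n,\pi)\big)\le\frac{4p}{1-\lambda_n}\,\cR_n.\qedhere
\]
\end{proof}

\section{Applications (Section \ref{sec:5})}

\subsection{Proof of Theorem \ref{thm:PY} (Exact order of the Pitman--Yor risk)}\label{app:PY}
We first record a lower bound for the Dirichlet process.

\begin{lemma}\label{lem:DPlower}
If $\zeta\sim\DP(\kappa,\alpha)$ with $\alpha\in\cP_p(\cX)$, then $\eps_\kappa(\alpha)\le(1+2p)\|W_p(\zeta,\alpha)\|_p$.
\end{lemma}

\begin{proof}
Let $k=\lceil\kappa\rceil$. Given $\zeta$, draw $k$ independent pairs $(Z_i,Z_i')$ from a measurably chosen optimal coupling of $\zeta$ and $\alpha$ \cite[Corollary 5.22]{Vil09}. Let $\mu$ and $\mu'$ be the empirical measures of the $Z_i$ and the $Z_i'$. The $Z_i'$ are i.i.d.\ from $\alpha$, and $\|W_p(\mu,\mu')\|_p\le\|W_p(\zeta,\alpha)\|_p$.

By conjugacy, $\E[\zeta\mid Z_1,\dots,Z_k]=t\mu+(1-t)\alpha$ with $t=k/(\kappa+k)\ge\frac12$. Lemma \ref{lem:cancel}(a) and \eqref{eq:jensen} give $\|W_p(\mu,\alpha)\|_p\le2p\|W_p(\zeta,\alpha)\|_p$. The triangle inequality completes the proof.
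\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:PY}]
The lower bounds by the two biases follow from \eqref{eq:jensen}. In the first two steps the data are fixed, $\alpha=\alpha_{\omega,n}$, and $\rho$ is given by \eqref{eq:PYpost}.

\emph{Step 1: the pathwise upper bound.} By \cite[Proposition 22]{PY97}, we may write $\rho_0=\sum_iU_iP_i$. Here $(U_i)$ are the weights of a Dirichlet process of strength $a+\sigma K_n$, and the $P_i$ are i.i.d.\ $\PY(\sigma,0,\alpha_0)$, independent of $U$. When $\sigma=0$, each $P_i$ is a point mass at a draw from $\alpha_0$. Given all these variables, draw $Z_i\sim P_i$ independently, and put
\[
\zeta=w_0\sum_iU_i\delta_{Z_i}+\sum_jw_j\delta_{X_j^*}.
\]
The $Z_i$ are i.i.d.\ from $\alpha_0$ and independent of $(w,U)$. Hence $\zeta\sim\DP(a+n,\alpha)$. Since $\rho=\E[\zeta\mid w,U,P]$, Jensen's inequality shows that $\rho$ is $(a+n)$-Bernstein. Theorem \ref{thm:comparison}(ii) gives the pathwise upper bound.

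\emph{Step 2: the lower bounds by the sampling error.} The prediction rule after one observation gives $\E[P_i\mid Z_i]=(1-\sigma)\delta_{Z_i}+\sigma\alpha_0$. Therefore $\E[\rho\mid w,U,Z]=(1-\sigma)\zeta+\sigma\E[\rho\mid w]$. Equivalently,
\[
\zeta-\alpha=\frac{\chi-\chi'}{1-\sigma},\qquad\chi=\E[\rho\mid w,U,Z],\qquad\chi'=\sigma\E[\rho\mid w]+(1-\sigma)\alpha .
\]
By convexity, $\|W_p(\chi,\alpha)\|_p$ and $\|W_p(\chi',\alpha)\|_p$ are both at most $\|W_p(\rho,\alpha)\|_p$. The latter is at most $2\cR_{\omega,n}$, because $W_p(\alpha,\pi)\le\cR_{\omega,n}$. Lemma \ref{lem:cancel}(b) now gives $\|W_p(\zeta,\alpha)\|_p\le8p\,\cR_{\omega,n}/(1-\sigma)$. By Lemmas \ref{lem:eps}(a) and \ref{lem:DPlower},
\[
\eps_{a+n}(\pi)\le\eps_{a+n}(\alpha)+2\cR_{\omega,n}\le\frac{8p(1+2p)+2}{1-\sigma}\,\cR_{\omega,n}.
\]
This is the pathwise lower bound. The averaged lower bound follows by taking $L^p$ norms.

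\emph{Step 3: the averaged upper bound.} We show that the random measure $\alpha_{\omega,n}$ is Bernstein. For $|g|\le\frac12$, write
\[
(a+n)\,\alpha_{\omega,n}(g)=a\,\alpha_0(g)+H+\sigma K_n\,\alpha_0(g),\qquad H=\sum_j(n_j-\sigma)g(X_j^*).
\]
Let $H^{(i)}$ be the value of $H$ computed without $X_i$. Then $H-H^{(i)}=c_ig(X_i)$ with $c_i\in\{1-\sigma,1\}$. Write $\E_i$ for expectation given $X_1,\dots,X_i$. Since $\E_iH^{(i)}=\E_{i-1}H^{(i)}$, the $i$-th martingale difference of $H$ is $Y_i-\E_{i-1}Y_i$, where $Y_i=g(X_i)\E_ic_i$. As $|Y_i|\le|g(X_i)|$,
\[
\E_{i-1}e^{Y_i-\E_{i-1}Y_i}\le\exp\big(\E_{i-1}[e^{Y_i}-1-Y_i]\big)\le e^{\pi(g^2)}.
\]
Thus $\E e^{H-\E H}\le e^{n\pi(g^2)}$.

Next, deleting one observation lowers $K_n$ by $0$ or $1$, and these $n$ decrements sum to at most $K_n$. For such a self-bounding variable, \cite[Theorem 6.12]{BLM13} gives $\log\E e^{t(K_n-k_n)}\le k_n(e^t-1-t)$ for all real $t$. The right-hand side is at most $k_nt^2$ when $|t|\le1$. By \eqref{eq:PYmean}, we have $(a+n)\bar\alpha_n\ge(1-\sigma)n\pi+\sigma k_n\alpha_0$. The Cauchy--Schwarz inequality therefore yields
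\[
\log\E\exp\Big(\frac{a+n}2\big(\alpha_{\omega,n}(g)-\bar\alpha_n(g)\big)\Big)\le\frac{n\pi(g^2)+\sigma^2k_n\alpha_0(g^2)}2\le\frac{a+n}{2(1-\sigma)}\,\bar\alpha_n(g^2).
\]
Taking $g=(1-\sigma)f$ shows that $\alpha_{\omega,n}$ is $(1-\sigma)(a+n)/2$-Bernstein.

By Step 1 and Proposition \ref{prop:two}, the posterior has Bernstein fluctuation with $\kappa_n=(1-\sigma)(a+n)/6$. Lemma \ref{lem:eps}(b) gives $\eps_{\kappa_n}(\pi)\le12p\,\eps_{a+n}(\pi)/(1-\sigma)$, and Theorem \ref{thm:main}(ii) completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:PT} (P\'olya tree posteriors)}\label{app:PT}
\begin{proof}
Fix the data. The posterior parameters satisfy $b_{e0}+b_{e1}\ge b_e$ for non-empty $e$, and $b_0+b_1\ge n$. Let $\rho$ be a posterior draw, with intensity $m$. Put $\rho_e=\rho(\cdot\mid B_e)$ and $m_e=\E\rho_e$. Suppose first that $|f|\le\frac12$ and that $f$ is constant on the cells of some level $J$. We show by downward induction on the length of $e$ that
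\begin{equation}\label{eq:PT}
\E\big(1-\rho_e(f)\big)^{-b}\le e^{-b\,m_e(\log(1-f))}\qquad\text{for }0<b\le b_{e0}+b_{e1}.
\end{equation}

At level $J$ there is equality. At a lower level, Jensen's inequality shows that it suffices to treat $b=b_{e0}+b_{e1}$. Write $\rho_e=(G_0\rho_{e0}+G_1\rho_{e1})/(G_0+G_1)$, where $G_i$ is a gamma variable of shape $b_{ei}$ and $G_0,G_1,\rho_{e0},\rho_{e1}$ are independent. The sum $G_0+G_1$ is independent of $\rho_e$, so
\[
\E\big(1-\rho_e(f)\big)^{-b}=\E e^{(G_0+G_1)\rho_e(f)}=\prod_{i=0,1}\E\big(1-\rho_{ei}(f)\big)^{-b_{ei}}.
\]
The induction hypothesis applies to both factors, and $b\,m_e=b_{e0}m_{e0}+b_{e1}m_{e1}$. This proves \eqref{eq:PT}.

Take the empty word and $b=n$. The inequalities $e^x\le(1-x)^{-1}\le e^{x+x^2}$, valid for $|x|\le\frac12$, give $\E e^{n\rho(f)}\le e^{n\,m(f+f^2)}$. A general $f$ with $|f|\le\frac12$ is the limit in $L^1(m)$ of its conditional expectations $f_J$ given the partition of level $J$. Since $\E|\rho(f_J)-\rho(f)|\le m(|f_J-f|)$, the inequality passes to the limit. Hence $\rho$ is $n$-Bernstein, and Theorem \ref{thm:comparison}(ii) gives the stated bound.
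\end{proof}

\end{document}
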